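\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{conjecture}[equation]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ds}{\delta_{\mathrm{spec}}}
\newcommand{\lmax}{\lambda_{\max}}
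\newcommand{\toP}{\xrightarrow{P}}
\DeclareMathOperator{\tr}{tr}

\title{Differentially Private Weak Recovery\\ in the Proportional Dimensionality Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In principal component analysis (PCA), phase retrieval, and other single-index models, spectral methods begin to recover a hidden direction in $\R^d$ from $n$ samples once $d/n$ falls below a sharp threshold. We ask whether differential privacy moves this threshold. Existing guarantees for private PCA lose logarithmic or unspecified constant factors, so they cannot answer the question.

Without privacy, the threshold is $\E[h^2]$ for an explicit function $h$ of the label. For every fixed $\eps>0$, we give a polynomial-time, $\eps$-differentially private algorithm that succeeds with probability $1-e^{-\Omega(n)}$ whenever $\lim d/n<\E[\max(h,0)^2]$. For PCA this is the Baik--Ben Arous--P\'ech\'e threshold, which is unconditionally optimal. For phase retrieval it is $n\approx0.624d$, compared with $n=0.5d$ without privacy. Under an instance of the low-degree conjecture, our formula is optimal among polynomial-time private algorithms that fail with probability at most $\exp(-n^{0.51})$, although an inefficient private algorithm reaches the non-private threshold. The same formula governs recovery from corrupted samples.

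Our algorithm is a variant of objective perturbation that releases the perturbation vector instead of the optimizer. We analyze it with a Gaussian comparison inequality and an explicit approximate optimizer.
\end{abstract}

\tableofcontents

\section{Introduction}

Some of the best-known results in high-dimensional statistics are phase transitions in the proportional regime, where $d/n\to\delta\in(0,\infty)$. Given $n$ samples from $\cN(0,I_d+s\theta\theta^\top)$ with $\norm\theta=1$ and $s>0$, the top principal component correlates with $\theta$ exactly when $\delta<s^2$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP05,Pau07}. Phase retrieval and other single-index models have similar thresholds \cite{LL20,MM19}. They mark the sample size at which \emph{weak recovery} begins, meaning that an estimate has constant correlation with the truth.

Dwork, Tankala, and Zhang \cite{DTZ24} brought differential privacy (DP) into this regime. They observed that order-of-magnitude bounds become vacuous there, and they used Gaussian comparison to compute the exact error of private regression algorithms. In their problems, the error varies smoothly with $\delta$ once the regularization is fixed. We apply their approach to a different question: \emph{when a learning problem has a phase transition, does privacy move it?}

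To see why existing results leave this open, consider the PCA model above. The DP-PCA algorithm of \cite{LKJO22} satisfies $(\eps,\delta_{\mathrm{DP}})$-DP and, for fixed $s$, has error
\[
\sin(\hth,\theta)\le\widetilde O\left(\sqrt{\frac dn}+\frac{d\sqrt{\log(1/\delta_{\mathrm{DP}})}}{\eps n}\right).
\]
This rate is nearly optimal, but its logarithmic factors make it trivial for every $\delta>0$. Even without them, it would require $\delta=O(\eps)$. One might then expect the private threshold to shrink to zero with $\eps$. We will show that it does not depend on $\eps$.

\subsection{Results Overview}

We use a single model that contains both PCA and phase retrieval. Let $P$ be a fixed law of a pair $(z,y)\in\R^2$ such that $z$ is subgaussian and $(-z,y)$ also has law $P$. For an unknown unit vector $\theta$, we observe $n$ independent copies of $(x,y)$, where
\begin{equation}\label{eq:model}
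x=z\theta+g,\qquad (z,y)\sim P,\qquad g\sim\cN(0,I_d-\theta\theta^\top)\text{ independently.}
\end{equation}
An algorithm \emph{weakly recovers} $\theta$ if there is a constant $\rho>0$ such that its output, a unit vector $\hth$, satisfies $|\ip{\hth,\theta}|\ge\rho$ with probability $1-o(1)$, uniformly in $\theta$. We call $|\ip{\hth,\theta}|$ the \emph{overlap}. Define
\[
h(y)=\E[z^2\mid y]-1,\qquad \ds=\E[h^2],\qquad \delta_+=\E[h_+^2],
\]
where $h_\pm=\max(\pm h,0)$. The quantity $\ds$ is the non-private spectral threshold of \cite{MM19}. Three examples are as follows.
\begin{center}
\begin{tabular}{lccc}
Model & $h(y)$ & $\ds$ & $\delta_+$\\\hline
PCA: $z\sim\cN(0,1+s)$, $y=0$ & $s$ & $s^2$ & $s^2$\\
Phase retrieval: $z\sim\cN(0,1)$, $y=|z|$ & $y^2-1$ & $2$ & $1.6025\ldots$\\
Negative spike: $z\sim\cN(0,1-s)$, $y=0$ & $-s$ & $s^2$ & $0$
\end{tabular}
\end{center}

Our first main contribution is to identify $\delta_+$ as the threshold for efficient, high-confidence private recovery. The algorithmic results are unconditional. The matching lower bound is unconditional for PCA and conditional in general. Our second main contribution is a mechanism that we call \emph{tilted perturbation}. It satisfies pure DP and runs in polynomial time on every input.

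\subsubsection{Private PCA at the BBP Threshold}

\begin{theorem}[Informal Version of Theorem~\ref{thm:pca}]
For every $\eps>0$, a polynomial-time $\eps$-DP algorithm weakly recovers the spike whenever $\delta<s^2$. Its overlap is $\Omega(\eps)$ as $\eps\to0$, which is the optimal order, and can be made to approach the overlap of non-private PCA as $\eps\to\infty$.
\end{theorem}

No algorithm succeeds when $\delta>s^2$, so this determines the sample complexity of private weak recovery up to a factor of $1+o(1)$. Privacy reduces the overlap, but it leaves the threshold in place.

\subsubsection{Private Weak Recovery in Single-Index Models}

\begin{theorem}[Informal Version of Theorems~\ref{thm:efficient} and~\ref{thm:inefficient}]
Fix $\eps>0$. If $\delta<\ds$, there is an $\eps$-DP algorithm that weakly recovers $\theta$ with failure probability $e^{-\Omega(n)}$. If $\delta<\delta_+$, there is one that also runs in polynomial time.
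\end{theorem}

The two thresholds differ because of labels with $h(y)<0$. Such a label indicates that $x$ is unusually close to orthogonal to $\theta$, and the optimal spectral method gives the sample a negative weight. Our efficient algorithm uses only nonnegative weights.

\subsubsection{Hardness Beyond \texorpdfstring{$\delta_+$}{the Positive-Part Threshold}}

\begin{theorem}[Informal Version of Theorem~\ref{thm:hard} and Corollary~\ref{cor:threshold}]\label{thm:informal-hard}
Let $\delta>\delta_+$ and $\eps>0$. A polynomial-time $\eps$-DP algorithm that weakly recovers $\theta$ with failure probability $\exp(-n^{0.51})$ would solve a testing problem on which polynomials of degree $n^{\Omega(1)}$ provably fail. So would a polynomial-time algorithm that tolerates $n^{0.51}$ corrupted samples.
\end{theorem}

For phase retrieval with $0.5<n/d<0.624$, this means that any two of privacy, efficiency, and exponentially small failure probability might be sought, but the low-degree conjecture forbids all three together. Privacy with high confidence is achieved by Theorem~\ref{thm:inefficient}, and efficiency with high confidence by Lemma~\ref{lem:spectral}.

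\begin{remark}
The confidence requirement is a real limitation of Theorem~\ref{thm:informal-hard}. We do not know whether efficient private recovery is possible for $\delta_+<\delta<\ds$ with a larger failure probability, or under approximate DP. The result for PCA has no such qualification.
\end{remark}

\subsection{Technical Overview}

The objective perturbation algorithm \cite{CMS11}, as studied in \cite{DTZ24}, combines a robust loss, a ridge penalty, and a random linear term $\ip{\xi,\cdot}$. The analysis in \cite{DTZ24} keeps the truncation level constant as $n$ grows. It exhibits an explicit approximate optimizer and uses Gaussian comparison to show that excising the desired solutions worsens the optimal value. One of its conclusions is that the optimizer has constant correlation with $\xi$.

We keep these ingredients. Our loss is the spectral objective with each squared projection clipped at a constant $L$. Clipping puts the objective beyond the reach of eigenvalue formulas, but Gaussian comparison still bounds its maximum over directions orthogonal to $\theta$. In Section~\ref{sec:landscape}, we show that an explicit vector does strictly better all the way to the threshold.

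Near the threshold, this advantage is a small constant. The usual analysis of the exponential mechanism \cite{MT07} would need a large $\eps$ to overcome the entropy of the sphere. We instead use the correlation between the optimizer and the perturbation in reverse. We tilt the Gaussian law of $\xi$ by the \emph{optimal value} of the perturbed objective, and then release $\xi$. The optimal value has bounded sensitivity, which gives pure DP. Its gradient in $\xi$ is proportional to the optimizer, so the tilt pushes $\xi$ toward $\pm\theta$. A small $\eps$ only makes this push weaker.

With nonnegative weights, the clipped objective becomes concave after lifting $pp^\top$ to a positive semidefinite matrix $V$. The ridge penalty then makes the optimal value smooth enough that the tilted density is log-concave on every data set. With negative weights, concavity fails. Section~\ref{sec:hard} explains this failure: a vanishing fraction of outliers can raise the conditional variance of $z$ enough to cancel $h_-$, and a high-confidence private algorithm must tolerate those outliers.

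\subsection{Related Work}

The closest result is due to Chen, Sridharan, and Steurer \cite{CSS26}. They achieve polynomial-time weak recovery in the stochastic block model under $\eps$-edge-DP, for every $\eps>0$, throughout the Kesten--Stigum regime. They thus already exhibit a threshold that privacy does not move. They amplify privacy by Gaussian smoothing and density flattening, and they symmetrize over an arbitrary orientation. Our density can be read as a version of their construction with a maximum in place of an integral. Their paper does not treat PCA or single-index models, and its efficient algorithm relies on a certificate for typical graphs and a privacy extension lemma. Our algorithm needs neither, and in our setting the threshold can move.

Rates for private PCA appear in \cite{LKJO22,AUZ23,CXZ24,DS26}. Yun and Dudeja \cite{YD25} give sharp asymptotics for the exponential mechanism when $n\asymp d^{3/2}$. Private regression with $n\asymp d$ is studied in \cite{DTZ24,BLSM25}, and robust single-index estimation in \cite{DCB26} and its references. To our knowledge, none of these works locates a weak recovery threshold.

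We borrow several techniques. Strong convexity was used to stabilize private semidefinite programs in \cite{CCd23}. Gordon's inequality was applied to projection pursuit in \cite{MZ22}. Our resolvent calculation follows the analysis of spectral methods in \cite{LL20,MM19}. Our lower bound combines the reduction from robustness to privacy in \cite{GH22}, moment matching by outliers as in \cite{DKS17}, and low-degree calculations as in \cite{KWB22,DPLB24}.

\section{Preliminaries}

Throughout, $n\to\infty$ and $d/n\to\delta$, while $P$, $\delta$, and $\eps$ are fixed and known. Hidden constants may depend on them. We write $\norm\cdot$ for Euclidean and operator norms, and $\norm\cdot_F$ for the Frobenius norm. Algorithms use real arithmetic, and ``polynomial time'' means polynomial in $n$ and $\log(2+\max_i\norm{x_i})$. We do not assume exact optimization or exact sampling.

\subsection{Differential Privacy}

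\begin{definition}[\cite{DMNS06}]
Two data sets are \emph{adjacent} if they differ in one sample. An algorithm $\cA$ is \emph{$\eps$-DP} if $\Pr[\cA(D)\in Y]\le e^\eps\Pr[\cA(D')\in Y]$ for all adjacent $D,D'$ and all events $Y$.
\end{definition}

Privacy must hold for arbitrary samples in $\R^d\times\R$. Applying the definition $m$ times and averaging over the data gives the following.

\begin{lemma}[\cite{GH22}]\label{lem:group}
If an $\eps$-DP algorithm fails with probability $p$ on random data, then it fails with probability at most $e^{\eps m}p$ when an adversary inspects the data and replaces at most $m$ samples.
\end{lemma}

\subsection{Gaussian Minimax Theorem}

We need the half of the Convex Gaussian Minimax Theorem that holds without convexity.

\begin{theorem}[\cite{Gor85}; see \cite{MiM21} for this form]\label{thm:gordon}
Let $G\in\R^{n\times p}$, $g\in\R^p$, and $Z\in\R^n$ have independent $\cN(0,1)$ entries. Let $(u,t)\in\R^p\times\R^q$ and $v\in\R^n$ range over compact sets, and let $Q$ be continuous. For every $c\in\R$,
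\[
\Pr\Big[\max_{u,t}\min_v\ \ip{Gu,v}+Q(u,t,v)\ge c\Big]\le2\Pr\Big[\max_{u,t}\min_v\ \norm v\ip{g,u}+\norm u\ip{Z,v}+Q(u,t,v)\ge c\Big].
\]
\end{theorem}

\subsection{Random Matrices and Sampling}

\begin{theorem}[\cite{SB95}]\label{thm:mp}
Let $T_i$ be independent copies of a bounded real variable $T$, and let $g_i\sim\cN(0,I_{d-1})$ independently. The spectral distribution of $\frac1d\sum_{i\le n}T_ig_ig_i^\top$ converges to a deterministic law $\mu$. For $\zeta$ in the upper half-plane, the number $\tau=(\int(\zeta-t)^{-1}d\mu(t))^{-1}$ is the unique solution in the upper half-plane of
\[
\zeta=\tau+\frac1\delta\,\E\Big[\frac{\tau T}{\tau-T}\Big].
\]
\end{theorem}

\begin{theorem}[Consequence of \cite{LV06}]\label{thm:sampling}
Let $U$ be a concave, $\mathrm{poly}(d)$-Lipschitz function on a ball in $\R^d$ of radius between $1$ and $\mathrm{poly}(d)$. The density proportional to $e^U$ can be sampled to total variation error $\eta$ using $\mathrm{poly}(d,\log(1/\eta))$ operations and evaluations of $U$, each to $\mathrm{poly}(d,\log(1/\eta))$ bits.
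\end{theorem}

The sampler is hit-and-run started from the uniform distribution, which is $e^{\mathrm{poly}(d)}$-warm. Each step can be carried out by rejection sampling on a chord cut into $\mathrm{poly}(d)$ pieces. An evaluation error of $\eta'$ changes a step by $O(\eta')$ in total variation.

\section{Near-Maximizers of the Clipped Spectral Objective}\label{sec:landscape}

This section contains the probabilistic part of both utility proofs. We first describe the weights and the objective.

\begin{definition}
A function $k:\R\to(-1,\infty)$ is \emph{admissible} if it is a step function with finitely many pieces and $\E[k^2]<\delta=\E[kh]$, where $k$ and $h$ are evaluated at $y$. We then set
\[
T=\frac k{1+k},\qquad \rho_k^2=\frac{\delta-\E[k^2]}{\delta+\E[k^2h]}>0.
\]
\end{definition}

\begin{lemma}\label{lem:admissible}
If $\delta<\ds$, an admissible $k$ exists. If $\delta<\delta_+$, an admissible $k\ge0$ exists.
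\end{lemma}

We defer the proof to Section~\ref{sec:additional}. Write $T_i=T(y_i)$ and $\cV=\{V\succeq0:\tr V=1\}$. For constants $L,\lambda>0$ and $V\in\cV$, define
\begin{equation}\label{eq:objective}
F(V)=\frac1d\sum_{i=1}^nT_i\min(x_i^\top Vx_i,L),\qquad f(V)=F(V)-\frac\lambda2\norm V_F^2.
\end{equation}

\begin{theorem}\label{thm:landscape}
Let $k$ be admissible, and let the data follow \eqref{eq:model}.
\begin{enumerate}[(a)]
\item \textbf{(Nonnegative Weights)} Suppose $k\ge0$ and $0<\rho<\rho_k$. There are constants $L,\lambda,\kappa>0$ such that, with probability $1-e^{-\Omega(n)}$, every $V\in\cV$ with $f(V)\ge\max_\cV f-\kappa$ has $\lmax(V)\ge0.9$ and a top unit eigenvector $p$ with $|\ip{p,\theta}|\ge\rho$.
\item \textbf{(Signed Weights)} There are constants $L,\rho,\kappa>0$ such that, with probability $1-e^{-\Omega(n)}$, every unit vector $p$ with $F(pp^\top)\ge\max_{\norm q=1}F(qq^\top)-\kappa$ has $|\ip{p,\theta}|\ge\rho$.
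\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:landscape}}

By rotational invariance, we take $\theta=e_1$. Then $x_i=(z_i,g_i)$, where the $g_i$ are the rows of a standard Gaussian matrix $G\in\R^{n\times(d-1)}$. Define
\[
S=\frac1d\sum_iT_ix_ix_i^\top=\begin{pmatrix}\frac1d\sum_iT_iz_i^2&w^\top\\w&W\end{pmatrix},\qquad w=\frac1d\sum_iT_iz_ig_i,\qquad W=\frac1d\sum_iT_ig_ig_i^\top.
\]
Let $t_{\max}=\max(0,\max T)<1$. For $\tau>t_{\max}$, set
\[
\psi(\tau)=\tau+\frac1\delta\E\Big[\frac{\tau T}{\tau-T}\Big],\qquad\varphi(\tau)=\frac1\delta\E\Big[\frac{\tau Tz^2}{\tau-T}\Big].
\]
The function $\psi$ is convex. Since $T/(1-T)=k$, admissibility says that
\[
\psi'(1)=1-\frac{\E[k^2]}\delta>0,\qquad\varphi(1)=\frac{\E[k(1+h)]}\delta=1+\frac{\E[k]}\delta=\psi(1).
\]
Put $\Lambda=\psi(1)$. Fix $\tau_0\in(t_{\max},1)$ with $\psi'(\tau_0)>0$, and define $\gamma>0$ by $\psi(\tau_0)=\Lambda-2\gamma$.

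\subsubsection{Step 1: Gaussian Comparison}

We first bound the objective on directions orthogonal to $\theta$.

\begin{lemma}\label{lem:bulk}
Fix $\eta>0$. For $L=\infty$, and for every sufficiently large constant $L$, with probability $1-e^{-\Omega(n)}$,
\[
\max_{\norm u=1}\frac1d\sum_iT_i\min(\ip{g_i,u}^2,L)\le\psi(\tau_0)+\eta.
\]
The case $L=\infty$ states that $\lmax(W)\le\psi(\tau_0)+\eta$.
\end{lemma}

\begin{proof}
Let $\ell(t)=\sum_iT_i\min(t_i^2,L)$. For a constant $C$, we have $\norm G\le C\sqrt d$ with probability $1-e^{-\Omega(n)}$. On this event, choosing $t=Gu$ shows that
\[
\max_{\norm u=1}\ell(Gu)\le\max_{\norm u=1,\ \norm t\le C\sqrt d}\ \min_{\norm v\le d}\ \ip{Gu-t,v}+\ell(t).
\]
Apply Theorem~\ref{thm:gordon} conditionally on the $T_i$. The inner minimum of the auxiliary problem is
\[
\ell(t)-d\big(\norm{Z-t}-\ip{g,u}\big)_+\le\ell(t)-\tau_0\big(\norm{Z-t}^2-\norm g^2\big),
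\]
provided that $\tau_0(\norm{Z-t}+\norm g)\le d$. This holds for all feasible $t$ with probability $1-e^{-\Omega(n)}$. The auxiliary value is then at most
\[
\tau_0\norm g^2+\sum_im_L(T_i,Z_i),\qquad m_L(T,Z)=\sup_{t\in\R}\ \big[T\min(t^2,L)-\tau_0(t-Z)^2\big].
\]
Since $|m_L(T,Z)|=O(Z^2)$ uniformly in $L$, Bernstein's inequality bounds this by $d(\tau_0+\E[m_L]/\delta+\eta/2)$ with probability $1-e^{-\Omega(n)}$.

Now $m_\infty=\tau_0TZ^2/(\tau_0-T)$, so $\tau_0+\E[m_\infty]/\delta=\psi(\tau_0)$. If $T\ge0$, then $m_L\le m_\infty$. If $T<0$, then $m_L=\max(m_\infty,TL)$. By dominated convergence, $\limsup_{L\to\infty}\E[m_L]\le\E[m_\infty]$.
\end{proof}

\subsubsection{Step 2: An Approximate Optimizer}

For Gaussian $z$, the first two parts of the next lemma are essentially known \cite{LL20,MM19}. The third part controls the effect of clipping.

\begin{lemma}\label{lem:outlier}
There are a random unit vector $v$ and a constant $C$ such that:
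\begin{enumerate}[(a)]
\item $\ip{v,\theta}^2\toP\rho_k^2$.
\item $v^\top Sv\toP\Lambda$, and $S\preceq(\Lambda+o_P(1))I-\gamma(I-vv^\top)$.
\item For large $n$, $\sum_i\ip{x_i,v}^4\le Cd$ with probability at least $3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\tau>\tau_0$. We work on the event that $\lmax(W)\le(\psi(\tau_0)+\psi(\tau))/2$ and $\norm G=O(\sqrt d)$, which has probability $1-o(1)$ by Lemma~\ref{lem:bulk}. On this event, $J=(\psi(\tau)I-W)^{-1}$ and $H=GJG^\top/d$ have norm $O(1)$.

\emph{Diagonal entries of $H$.} Since $\psi'(\tau)>0$, the point $\psi(\tau+\mathrm i\eta)$ lies in the upper half-plane for small $\eta>0$. Theorem~\ref{thm:mp} gives $\int(\psi(\tau+\mathrm i\eta)-t)^{-1}d\mu(t)=1/(\tau+\mathrm i\eta)$. The law $\mu$ is supported in $(-\infty,\psi(\tau_0)]$, so letting $\eta\to0$ yields $\frac1d\tr J\toP1/\tau$. The same holds for the matrix $J_{-i}$ formed without sample $i$. By independence and Chebyshev's inequality, $m_i=g_i^\top J_{-i}g_i/d\toP1/\tau$. The Sherman--Morrison formula then gives
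\[
H_{ii}=\frac{m_i}{1-T_im_i}=\frac1{\tau-T_i}+o_P(1).
\]
Let $q_i=T_iz_i$. Since the samples are exchangeable and $H_{ii}$ is bounded, it follows that $\frac1d\sum_iH_{ii}q_i^2\toP\frac1\delta\E[T^2z^2/(\tau-T)]$.

\emph{Off-diagonal entries of $H$.} Multiply the rows of $G$ by independent random signs $\sigma_i$. This preserves $W$, our event, and the law of the data, and it replaces $H_{ij}$ by $\sigma_i\sigma_jH_{ij}$. Every row and column of $H$ has norm at most $\norm H$. Averaging over the signs gives
\begin{align}
\E_\sigma\Big(\sum_{i\ne j}\sigma_i\sigma_jH_{ij}q_iq_j\Big)^2&=2\sum_{i\ne j}H_{ij}^2q_i^2q_j^2\le2\norm H^2\sum_jq_j^4,\label{eq:offdiag}\\
\E_\sigma\sum_i\Big(\sum_j\sigma_i\sigma_jH_{ij}q_j\Big)^4&\le3\sum_i\Big(\sum_jH_{ij}^2q_j^2\Big)^2\le3\norm H^4\sum_jq_j^4.\label{eq:fourth}
\end{align}
On our event, both right sides have expectation $O(d)$.

\emph{The vector $v$.} For $\zeta>\lmax(W)$, define the convex function
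\[
K(\zeta)=\frac1d\sum_iT_iz_i^2+w^\top(\zeta I-W)^{-1}w.
\]
Since $w^\top Jw=q^\top Hq/d$, the diagonal limit and \eqref{eq:offdiag} show that $K(\psi(\tau))\toP\varphi(\tau)$ for every $\tau>\tau_0$. By convexity, the derivatives converge as well. Now take $\tau=1$. Then $K(\Lambda)\toP\Lambda$ and
\[
\norm{Jw}^2=-K'(\Lambda)\toP-\frac{\varphi'(1)}{\psi'(1)}=\frac{\E[k^2(1+h)]}{\delta-\E[k^2]}.
\]
Let $\widetilde v=(1,Jw)$ and $v=\widetilde v/\norm{\widetilde v}$. Part (a) follows.

For part (b), direct multiplication gives $(S-\Lambda I)\widetilde v=(K(\Lambda)-\Lambda)e_1$, so $v^\top Sv\toP\Lambda$. Write any unit vector as $p=p_1\widetilde v+(0,r)$. Then $\norm r^2\ge1-\ip{p,v}^2$, and
\[
p^\top(S-\Lambda I)p=p_1^2(K(\Lambda)-\Lambda)+r^\top(W-\Lambda I)r\le|K(\Lambda)-\Lambda|-\gamma\norm r^2.
\]
For part (c), note that $|\ip{x_i,v}|\le|\ip{x_i,\widetilde v}|=|z_i+(Hq)_i|$. Apply \eqref{eq:fourth} and Markov's inequality.
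\end{proof}

\subsubsection{Step 3: Excision}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
In either part, call a feasible point \emph{bad} if it violates the conclusion. The bad set does not depend on the data. Let $\Gamma$ be the maximum of the objective minus its supremum over bad points. Replacing one sample changes $\Gamma$ by $O(1/d)$. By McDiarmid's inequality, if $\Gamma\ge2\kappa$ with probability at least $1/2$, then $\Gamma>\kappa$ with probability $1-e^{-\Omega(n)}$. It therefore suffices to find a constant gap with probability $1/2$.

Since $(t^2-L)_+\le t^4/L$, Lemma~\ref{lem:outlier} gives a constant $C'$ such that, with probability at least $3/4-o(1)$,
\begin{equation}\label{eq:witness}
F(vv^\top)\ge\Lambda-C'/L-o(1).
\end{equation}

For part (a), every $V\in\cV$ satisfies $\norm{V-vv^\top}_F^2\le2(1-v^\top Vv)$. By Lemma~\ref{lem:outlier}(a) and the Weyl and Davis--Kahan inequalities, there is a constant $\eta>0$ such that, with probability $1-o(1)$, every bad $V$ has $1-v^\top Vv\ge\eta$. As $T_i\ge0$, such a matrix has
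\[
f(V)\le\tr(SV)\le\Lambda-\gamma\eta+o_P(1).
\]
Choosing $C'/L\le\gamma\eta/8$ and $\lambda\le\gamma\eta/4$ gives $\Gamma\ge\gamma\eta/2$.

For part (b), take $L$ large. By Lemma~\ref{lem:bulk}, $F(pp^\top)\le\Lambda-3\gamma/2$ for all unit $p\perp\theta$. If $X$ is the matrix with rows $x_i$, then for unit $p,p'$,
\[
|F(pp^\top)-F(p'p'^\top)|\le\frac{\max|T|}d\norm{X(p-p')}\,\norm{X(p+p')}=O(\norm{p-p'})
\]
on the event $\norm X=O(\sqrt d)$, which has probability $1-e^{-\Omega(n)}$. For a small constant $\rho$, every bad $p$ thus has $F(pp^\top)\le\Lambda-\gamma$. If $C'/L\le\gamma/4$, then \eqref{eq:witness} gives $\Gamma\ge\gamma/2$.
\end{proof}

\subsection{Additional Proofs}\label{sec:additional}

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
Take $k_0=h\ge-1$ in the first case and $k_0=h_+\ge0$ in the second. Then $\E[k_0h]>\delta$ and $\E[k_0h]^2>\delta\,\E[k_0^2]$. Both strict inequalities survive when we replace $k_0$ by a step function that is close in $L^2$ and obeys the same lower bound. Now set $k=\delta k_0/\E[k_0h]$.
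\end{proof}

The next lemma shows that high confidence alone does not move the spectral threshold.

\begin{lemma}\label{lem:spectral}
For admissible $k$, the top eigenvector of $S$ weakly recovers $\theta$ with failure probability $e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Clip only the terms of $p^\top Sp$ that have $T_i>0$, and let $Y\le\lmax(S)$ be the resulting maximum over unit $p$. As in \eqref{eq:witness}, for large $L$ we have $Y\ge\Lambda-\gamma/4$ with probability at least $1/2$. Deleting sample $i$ changes $Y$ by at most $|T_i|(L+\ip{x_i,p_{-i}}^2)/d$, where $p_{-i}$ is a maximizer without that sample and is independent of $x_i$. The Doob martingale of $Y$ therefore has conditionally subexponential increments of scale $O(1/d)$. By the martingale Bernstein inequality, $\lmax(S)\ge\Lambda-\gamma/2$ with probability $1-e^{-\Omega(n)}$. With the same probability, $\lmax(W)\le\Lambda-\gamma$ and $\norm S=O(1)$. The top eigenvector is then at constant distance from $\theta^\perp$.
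\end{proof}

\section{Privacy and Utility of Tilted Perturbation}

We now turn Theorem~\ref{thm:landscape} into private algorithms. Given a constant $c>0$, set
\begin{equation}\label{eq:parameters}
a=\sqrt{1+c\eps}-1,\qquad b=a\sqrt d,\qquad R=(a+2)\sqrt d,\qquad\text{so that}\quad bR=c\eps d.
\end{equation}
Algorithm~\ref{alg} uses a map $u(V)$, constructed in Lemma~\ref{lem:branch}. This map is the top eigenvector of $V$, smoothly switched off when $V$ is far from rank one.

\begin{algorithm}[t]
\caption{Tilted Perturbation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} samples $(x_i,y_i)$, an admissible $k\ge0$, and constants $\eps,L,\lambda,c>0$.
\State If $d<12800L/\lambda$, return $e_1$. Otherwise, define $f$ by \eqref{eq:objective} and set $\beta=\eps d/(4L)$.
\State Compute $V_c\in\cV$ within Frobenius distance $1/80$ of the maximizer $V_0$ of $f$ on $\cV$.
\State Let $\cB=\{V\in\cV:\norm{V-V_c}_F\le1/20\}$, and define
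\[\Phi(\xi)=\max_{V\in\cB}\ \beta f(V)+b\ip{\xi,u(V)}.\]
\State Sample $\xi$ from the density $\pi(\xi)\propto\exp(\Phi(\xi)-\norm\xi^2/2)$ on $\{\norm\xi\le R\}$.
\State Multiply $\xi$ by a uniformly random sign.
\State \Return $\hth=\xi/\norm\xi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:efficient}
Let $k\ge0$ be admissible and let $0<\rho<\rho_k$. There are constants $L,\lambda,c>0$ such that, for every $\eps>0$, the implementation of Algorithm~\ref{alg} in Section~\ref{sec:together} has the following properties.
\begin{enumerate}[(a)]
\item \textbf{(Privacy)} It is $\eps$-DP and runs in polynomial time on every input.
\item \textbf{(Utility)} If the data follow \eqref{eq:model}, then with probability $1-e^{-\Omega(n)}$,
\[
|\ip{\hth,\theta}|\ge\rho\cdot\frac{\sqrt{1+c\eps}-1}{\sqrt{1+c\eps}+1}.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:admissible}, the theorem applies whenever $\delta<\delta_+$. The second factor in part (b) is of order $\eps$ for small $\eps$ and tends to $1$ for large $\eps$.

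\subsection{Proof of Theorem~\ref{thm:efficient}}

The proof has three steps. We construct $u$, show that $\pi$ is log-concave and stable on every data set, and then compute the effect of the tilt.

\subsubsection{Step 1: A Smooth Eigenvector Map}

Fix a piecewise polynomial $C^2$ function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$.

\begin{lemma}\label{lem:branch}
There is an absolute constant $C_0\ge1$ with the following property. For every center $V_c\in\cV$, there is a map $u:\cB\to\R^d$ such that:
\begin{enumerate}[(a)]
\item $u(V)$ is $\chi(\lmax(V))$ times a top unit eigenvector of $V$.
\item The first and second derivatives of $u$ have norm at most $C_0$ with respect to $\norm\cdot_F$.
\item If $(\cB',u')$ comes from another center, then $u=\sigma u'$ on $\cB\cap\cB'$ for a single sign $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lmax(V_c)\le3/4$, then $\lmax\le0.8$ on $\cB$, and we set $u=0$. Otherwise, choose a unit vector $e$ with $e^\top V_ce\ge3/4$. Every $V\in\cB$ has $e^\top Ve\ge0.7$. Since $\tr V=1$, its top eigenvalue lies in $[0.7,1]$ and its other eigenvalues lie in $[0,0.3]$. The projection onto the top eigenvector is
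\[
\Pi(V)=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}(\zeta I-V)^{-1}\,d\zeta.
\]
The resolvent has norm at most $5$ on this contour, so the first two derivatives of $\Pi$ are bounded in operator norm by absolute constants. Also, $0.7\le e^\top Ve\le0.3+0.7\norm{\Pi(V)e}^2$, so $\norm{\Pi(V)e}^2\ge4/7$. Set
\[
p(V)=\frac{\Pi(V)e}{\norm{\Pi(V)e}},\qquad u(V)=\chi\big(p(V)^\top Vp(V)\big)\,p(V).
\]
Part (a) is immediate, and part (b) follows from the chain rule.

For part (c), if either center falls in the first case, then both maps vanish on $\cB\cap\cB'$. Otherwise, $\ip{p(V),p'(V)}$ is a continuous $\{\pm1\}$-valued function on this convex set, so it is constant.
\end{proof}

\subsubsection{Step 2: Log-Concavity and Stability}

Let $\nu=bR/\beta=4Lc$. This is the largest possible size of the perturbation relative to $f$.

\begin{lemma}\label{lem:stable}
Suppose $\nu\le\lambda/(160C_0^2)$. The following hold for every data set and all $\norm\xi\le R$.
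\begin{enumerate}[(a)]
\item The objective defining $\Phi(\xi)$ is strongly concave. Its maximizer $V(\xi)$ is continuous in $\xi$ and satisfies $\norm{V(\xi)-V_0}_F\le1/80$ and $f(V(\xi))\ge f(V_0)-2\nu$.
\item The density $\pi$ is log-concave.
\item If $\pi'$ comes from an adjacent data set, there is a sign $\sigma$, independent of $\xi$, such that $\pi(\xi)\le e^{\eps/2}\pi'(\sigma\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $T_i\ge0$, the function $f$ is $\lambda$-strongly concave. The function $V\mapsto(b/\beta)\ip{\xi,u(V)}$ is bounded by $\nu$, and its first two derivatives are bounded by $C_0\nu\le\lambda/2$. Hence the objective is $(\beta\lambda/2)$-strongly concave. Comparing its values at $V(\xi)$ and $V_0$ gives
\[
\frac\lambda2\norm{V(\xi)-V_0}_F^2\le f(V_0)-f(V(\xi))\le\min\big(2\nu,\ C_0\nu\norm{V(\xi)-V_0}_F\big).
\]
In particular, $\norm{V(\xi)-V_0}_F\le2C_0\nu/\lambda\le1/80$. Adding the strong concavity inequalities at $\xi$ and $\xi'$ gives
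\[
\frac{\beta\lambda}2\norm{V(\xi)-V(\xi')}_F^2\le b\ip{\xi-\xi',u(V(\xi))-u(V(\xi'))}\le bC_0\norm{\xi-\xi'}\,\norm{V(\xi)-V(\xi')}_F.
\]
Thus $V(\xi)$ is $2bC_0/(\beta\lambda)$-Lipschitz, which completes part (a).

By Danskin's theorem, $\nabla\Phi(\xi)=b\,u(V(\xi))$. This gradient has Lipschitz constant at most $2C_0^2b^2/(\beta\lambda)\le2C_0^2\nu/\lambda<1$. Therefore $\Phi(\xi)-\norm\xi^2/2$ is concave, proving part (b).

For part (c), use primes for the adjacent data set. Since $0\le T<1$, we have $|f-f'|\le L/d$ on $\cV$. By strong concavity,
\[
\lambda\norm{V_0-V_0'}_F^2\le(f-f')(V_0)-(f-f')(V_0')\le2L/d,
\]
so $\norm{V_0-V_0'}_F\le1/80$. Every maximizer for either data set is then within $3/80$ of both centers. We may consequently take both maxima over $\cB\cap\cB'$, where $u=\sigma u'$. This gives $|\Phi(\xi)-\Phi'(\sigma\xi)|\le\beta L/d=\eps/4$. The normalizing constants also differ by a factor of at most $e^{\eps/4}$.
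\end{proof}

\subsubsection{Step 3: The Effect of the Tilt}

\begin{lemma}\label{lem:tilt}
Let $\Psi(\xi)=\sup_j\,(c_j+b\ip{\xi,u_j})$ be finite on $\R^d$, where $\norm{u_j}\le1$ and $\ip{u_j,\theta}\ge\rho$ for every index $j$. If $\xi$ has density proportional to $\exp(\Psi(\xi)-\norm\xi^2/2)$ on $\{\norm\xi\le R\}$, then for all $t>0$,
\[
\Pr[\ip{\xi,\theta}<b\rho-t]\le3e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Suppose a one-dimensional density has the form $p(r)=\exp(-(r-m)^2/2+w(r))$ on $[m,\infty)$, with $w$ nonincreasing there. Then $p(r+t)\le e^{-t^2/2}p(r)$ for $r\ge m$. Its mass beyond $m+t$ is therefore at most $e^{-t^2/2}$.

We apply this fact twice to the tilted density on all of $\R^d$. First, condition on $\xi/\norm\xi$ and let $r=\norm\xi$. Both $\Psi-br$ and $(d-1)\log r-\sqrt d\,r$ are nonincreasing for $r\ge\sqrt d$. We may take $m=b+\sqrt d$, which gives $\Pr[\norm\xi>R]\le e^{-d/2}\le2/3$.

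Second, condition on the component of $\xi$ orthogonal to $\theta$ and let $r=-\ip{\xi,\theta}$. Now $\Psi+b\rho r$ is nonincreasing. We may take $m=-b\rho$, which gives $\Pr[\ip{\xi,\theta}<b\rho-t]\le e^{-t^2/2}$. Conditioning on $\norm\xi\le R$ costs a factor of at most $3$.
\end{proof}

\subsubsection{Putting Steps 1, 2, and 3 Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Fix $\rho'\in(\rho,\rho_k)$, and take $L,\lambda,\kappa$ from Theorem~\ref{thm:landscape}(a) applied to $\rho'$. Choose $c$ so that $\nu=4Lc\le\min(\kappa/2,\lambda/(160C_0^2))$. These constants do not depend on $\eps$.

\emph{Implementation.} Both $\cV$ and $\cB$ contain balls of radius $1/\mathrm{poly}(d)$ within the trace-one matrices. By Lemma~\ref{lem:stable}(a), the ellipsoid method finds $V_c$ and evaluates $\Phi$ to polynomially many bits in polynomial time. The function $\log\pi$ is concave and $(b+R)$-Lipschitz, so Theorem~\ref{thm:sampling} applies.

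We absorb the sampling error by the standard device of rounding and mixing. Let $\mathcal G=d^{-1}\mathbb Z^d\cap[-R-1,R+1]^d$ and $\eta=\min(\eps,1)/10$. Sample from $\pi$ to total variation error $\eta e^{-d}/|\mathcal G|=e^{-O(d\log d)}$. Apply the random sign and round to the nearest point of $\mathcal G$. With probability $e^{-d}$, replace the result by a uniform point of $\mathcal G$. Finally, normalize it, returning $e_1$ if it is zero.

\emph{Privacy.} With exact sampling, Lemma~\ref{lem:stable}(c) and the random sign make the resulting grid point $(\eps/2)$-DP. Each grid point has probability at least $e^{-d}/|\mathcal G|$. The sampling error thus multiplies each probability by a factor in $[1-\eta,1+\eta]$. Since $(1+\eta)/(1-\eta)\le e^{\eps/2}$, the implementation is $\eps$-DP.

\emph{Utility.} Work on the event of Theorem~\ref{thm:landscape}(a). Since $2\nu\le\kappa$, each $u(V(\xi))$ is a unit vector with $|\ip{u(V(\xi)),\theta}|\ge\rho'$. By continuity, this inner product has one sign throughout the ball. Replacing $\theta$ by $-\theta$ if needed, we take it to be positive. On the ball, $\Phi$ agrees with
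\[
\Psi(\xi)=\sup_{\norm{\xi'}\le R}\ \beta f(V(\xi'))+b\ip{\xi,u(V(\xi'))}.
\]
Lemma~\ref{lem:tilt} with $t=b(\rho'-\rho)/2$ shows that $\ip{\xi,\theta}\ge b(\rho+\rho')/2$ with probability $1-e^{-\Omega(n)}$. Rounding moves $\xi$ by at most $1$, and the sampling error and mixing add $e^{-\Omega(n)}$ to the failure probability. For large $n$, we conclude that
\[
|\ip{\hth,\theta}|\ge\frac{b(\rho+\rho')/2-1}{R+1}\ge\rho\cdot\frac a{a+2}.\qedhere
\]
\end{proof}

\subsection{Signed Weights}

Without a bound on the running time, the same idea reaches the non-private spectral threshold.

\begin{theorem}\label{thm:inefficient}
Let $\delta<\ds$. There are constants $\rho,c>0$ such that, for every $\eps>0$, some $\eps$-DP algorithm achieves overlap at least $\frac\rho2\cdot\frac a{a+2}$ with probability $1-e^{-\Omega(n)}$, where $a$ is given by \eqref{eq:parameters}.
\end{theorem}

\begin{proof}
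Take an admissible $k$, and take $L,\rho,\kappa$ from Theorem~\ref{thm:landscape}(b). Set $M=\max|T|$, $\beta=\eps d/(4ML)$, and $c=\kappa/(8ML)$. Output $\xi/\norm\xi$, where $\xi$ is drawn from $\pi$ as in Algorithm~\ref{alg}, but with
\[
\Phi(\xi)=\max_{\norm p=1}\ \beta F(pp^\top)+b\ip{\xi,p}.
\]
Replacing one sample changes $\Phi$ by at most $2\beta ML/d=\eps/2$, so the output is $\eps$-DP.

Since $2bR/\beta=\kappa$, on the event of Theorem~\ref{thm:landscape}(b) every maximizer has $|\ip{p,\theta}|\ge\rho$. Let $\Psi$ be the same maximum restricted to $\ip{p,\theta}\ge\rho$. Then $\Phi(\xi)=\max(\Psi(\xi),\Psi(-\xi))$ on the ball, so
\[
e^{\Psi(\xi)}\le e^{\Phi(\xi)}\le e^{\Psi(\xi)}+e^{\Psi(-\xi)}.
\]
A symmetric event is therefore at most twice as likely under $\pi$ as under the density of Lemma~\ref{lem:tilt}. Hence $\Pr[|\ip{\xi,\theta}|<b\rho/2]\le6e^{-b^2\rho^2/8}$.
\end{proof}

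\section{Hardness Beyond \texorpdfstring{$\delta_+$}{the Positive-Part Threshold}}\label{sec:hard}

In this section, we reduce a testing problem to private weak recovery. Fix $\delta>\delta_+$ and $\alpha\in(1/2,1)$. Choose a constant $\omega>0$ with $\E(h_++\omega)^2<\delta$.

\paragraph{The Testing Problem.} Let $\eta=n^{\alpha-1}/2$ and $\sigma(y)=(h_-(y)+\omega)/\eta$. Define a law $\widetilde P$ by drawing $(z,y)\sim P$ and, with probability $\eta$, replacing $z$ by a draw from $\cN(0,1+\sigma(y))$. Under $\widetilde P$, the function $h$ becomes
\begin{equation}\label{eq:htilde}
\widetilde h=(1-\eta)h+\eta\sigma=h_++\omega-\eta h.
\end{equation}
A tester receives $N=n+\lceil\sqrt n\rceil$ samples. In the \emph{planted} case, they follow \eqref{eq:model} with law $\widetilde P$ and a uniformly random $\theta$. In the \emph{null} case, the labels have the same law, but the $x_i\sim\cN(0,I_d)$ are independent of them.

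\paragraph{Low-Degree Tests.} Let $\mathrm{Adv}_D$ be the supremum of $\E_{\mathrm{planted}}[q]/\sqrt{\E_{\mathrm{null}}[q^2]}$ over polynomials $q$ of degree at most $D$ in the $x_i$. The coefficients may be arbitrary square-integrable functions of the labels.

\begin{theorem}\label{thm:hard}
The testing problem has the following properties.
\begin{enumerate}[(a)]
\item \textbf{(Reduction)} Suppose $\cA$ weakly recovers $\theta$ from $n$ samples of \eqref{eq:model} with law $P$, even when up to $n^\alpha$ of them are adversarially replaced. Then one call to $\cA$ and $O(nd)$ further operations give a test with error probability $o(1)$.
\item \textbf{(Low-Degree Bound)} $\mathrm{Adv}_D=O(1)$ for some $D=\Omega(n^{2\alpha-1})$.
\end{enumerate}
\end{theorem}

Both parts are unconditional. Given part (b), the low-degree conjecture \cite{Hop18,KWB22} predicts the following.

\begin{conjecture}\label{conj}
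No polynomial-time test solves the above problem with error probability $o(1)$.
\end{conjecture}

We assume only this instance. Low-degree predictions can fail, notably for noiseless problems that yield to lattice methods \cite{ZSWB22}. We know of no such method that tolerates $n^\alpha$ corrupted samples.

\begin{corollary}\label{cor:threshold}
Fix $\eps>0$ and $\alpha'\in(1/2,1)$. Each of the following tasks is solvable in polynomial time if $\delta<\delta_+$. Under Conjecture~\ref{conj}, neither is solvable in polynomial time if $\delta>\delta_+$.
\begin{enumerate}[(a)]
\item $\eps$-DP weak recovery with failure probability at most $\exp(-n^{\alpha'})$.
\item Weak recovery with $n^{\alpha'}$ adversarially replaced samples.
\end{enumerate}
For $\delta<\delta_+$, a small constant fraction of replaced samples can be tolerated.
\end{corollary}

\begin{proof}
The algorithms come from Theorem~\ref{thm:efficient} and Lemmas~\ref{lem:admissible} and~\ref{lem:group}. For hardness, pick $\alpha\in(1/2,\alpha')$. An algorithm for (b) tolerates $n^\alpha$ replacements, and so does an algorithm for (a), by Lemma~\ref{lem:group}. Apply Theorem~\ref{thm:hard}(a).
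\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\subsubsection{Step 1: The Reduction}

Run $\cA$ on the first $n$ samples to obtain $\hth$. Let $Y$ be the average of $\ip{x_i,\hth}^2-1$ over the remaining samples. In the null case, $Y\toP0$.

In the planted case, the first $n$ samples arise from clean samples by $\mathrm{Binomial}(n,\eta)$ replacements. This number is at most $n^\alpha$ with probability $1-o(1)$. Thus $|\ip{\hth,\theta}|\ge\rho$ with probability $1-o(1)$, where $\rho$ is the overlap guaranteed by $\cA$. Given such $\hth$ and $\theta$, equation \eqref{eq:htilde} shows that $Y$ has mean $\ip{\hth,\theta}^2\,\E\widetilde h\ge\rho^2\omega/2$ for large $n$. Since $\sigma\le(1+\omega)/\eta$, we have $\E_{\widetilde P}z^4=O(1/\eta)$. The variance of $Y$ is therefore $O(1/(\eta\sqrt n))=o(1)$. Comparing $Y$ with $\rho^2\omega/4$ proves part (a).

\subsubsection{Step 2: The Low-Degree Bound}

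Let $\mathrm{He}_j$ be the monic Hermite polynomials, and define
\[
a_j(y)=\E_{\widetilde P}[\mathrm{He}_j(z)\mid y],\qquad c_j=\frac{\E[a_j^2]}{j!},\qquad A(r)=\sum_{j\ge0}c_jr^j.
\]
Integrating over $g$ in \eqref{eq:model} turns $e^{\ip{t,x}-\norm t^2/2}$ into $e^{z\ip{t,\theta}-\ip{t,\theta}^2/2}$. Comparing coefficients of $t$ gives $\E[\mathrm{He}_m(x)\mid y,\theta]=\theta^ma_{|m|}(y)$ for each multi-index $m$.

Under the null, the products $\prod_i\mathrm{He}_{m_i}(x_i)/\sqrt{m_i!}$ are orthonormal given the labels. Hence $\mathrm{Adv}_D^2$ is the expected sum of their squared planted means given the labels, over total degree at most $D$. Introduce an independent copy $\theta'$ of $\theta$, and use $\sum_{|m|=j}\theta^m\theta'^m/m!=\ip{\theta,\theta'}^j/j!$. We obtain
\begin{equation}\label{eq:adv}
\mathrm{Adv}_D^2=\sum_{j\le D}\E\ip{\theta,\theta'}^j\cdot[r^j]A(r)^N,
\end{equation}
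where $[r^j]$ extracts a coefficient.

We have $c_0=1$, and $c_j=0$ for odd $j$ by symmetry. By \eqref{eq:htilde}, $c_2=\E[\widetilde h^2]/2$ converges to $\E(h_++\omega)^2/2$. Fix a constant $\bar c$ strictly between this limit and $\delta/2$.

Now let $j\ge4$ be even, and let $Z\sim\cN(0,1)$. The identity $\mathrm{He}_j(z)=\E_Z(z+\mathrm iZ)^j$ and subgaussianity give $\E_P[\mathrm{He}_j(z)^2]\le\E(z^2+Z^2)^j\le C^jj!$. The mean of $\mathrm{He}_j$ under $\cN(0,1+\sigma)$ is $(j-1)!!\,\sigma^{j/2}$, and $((j-1)!!)^2\le j!$. For a constant $C_1$, it follows that
\[
c_j\le2C^j+2\eta^2\Big(\frac{1+\omega}\eta\Big)^j\le C_1^j\eta^{2-j}.
\]
There is thus a constant $r_0>0$ such that, for large $n$ and $0\le r\le r_0\eta$,
\[
A(r)\le1+r^2\Big(c_2+\sum_{j\ge4}C_1^j(r/\eta)^{j-2}\Big)\le e^{\bar cr^2}.
\]

Set $D=\lfloor2\bar cr_0^2\eta^2N\rfloor=\Omega(n^{2\alpha-1})$. For $1\le j\le D/2$, we may take $r^2=j/(\bar cN)$. All coefficients of $A$ are nonnegative, so
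\[
[r^{2j}]A(r)^N\le\frac{e^{\bar cNr^2}}{r^{2j}}=\Big(\frac{e\bar cN}j\Big)^j.
\]
Finally, $\E\ip{\theta,\theta'}^{2j}\le(2j-1)!!/d^j\le\sqrt2\,(2j/(ed))^j$. Substituting into \eqref{eq:adv} gives
\[
\mathrm{Adv}_D^2\le1+\sqrt2\sum_{j\ge1}\Big(\frac{2\bar cN}d\Big)^j=O(1),
\]
because $2\bar cN/d\to2\bar c/\delta<1$. This proves part (b).\qed

\section{Private PCA at the BBP Threshold}

For PCA, the thresholds $\delta_+$ and $\ds$ coincide, and we need no computational assumption.

\begin{theorem}\label{thm:pca}
Let the samples follow $\cN(0,I_d+s\theta\theta^\top)$ with $s>0$.
\begin{enumerate}[(a)]
\item \textbf{(Algorithm)} Suppose $\delta<s^2$ and $0<\rho<\sqrt{(1-\delta/s^2)/(1+\delta/s)}$. There is $c>0$ such that, for every $\eps>0$, a polynomial-time $\eps$-DP algorithm achieves overlap at least $\rho\,\frac{\sqrt{1+c\eps}-1}{\sqrt{1+c\eps}+1}$ with probability $1-e^{-\Omega(n)}$.
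\item \textbf{(Optimal Threshold)} If $\delta>s^2$, no algorithm weakly recovers $\theta$.
\item \textbf{(Optimal Order in $\eps$)} If $\theta$ is uniformly random, every $\eps$-DP algorithm satisfies
\[
\sqrt{\E\ip{\hth,\theta}^2}\le\frac{s\sinh\eps}{\delta\sqrt{1+s}}+o(1).
\]
\end{enumerate}
\end{theorem}

The upper limit on $\rho$ in part (a) is the overlap of non-private PCA \cite{Pau07}. Part (b) is a standard consequence of known results, and part (c) is an instance of the score attack \cite{CWZ23}.

\begin{proof}
For part (a), apply Theorem~\ref{thm:efficient} with the constant function $k=\delta/s$.

For part (b), the holdout test in the proof of Theorem~\ref{thm:hard}(a) would turn weak recovery into a test against $\cN(0,I_d)$ with vanishing error. This is impossible, because for $\delta>s^2$ the model with uniform $\theta$ is contiguous to the null \cite{OMH13}.

For part (c), write $x_i=z_i\theta+g_i$ and $q=\E\ip{\hth,\theta}^2$. For a fixed unit vector $m$, the spherical Laplacian of $\theta\mapsto\ip{m,\theta}^2$ is $2-2d\ip{m,\theta}^2$. The spherical gradient of the log-likelihood is $\frac s{1+s}\sum_iz_ig_i$. Integrating by parts in $\theta$, with the data and output fixed, gives
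\[
dq-1=\frac s{1+s}\sum_i\E[Y_i],\qquad Y_i=z_i\ip{\hth,\theta}\ip{\hth,g_i}.
\]
Define $Y_i'$ in the same way, but with $\hth$ computed after replacing $x_i$ by a fresh sample. Then $\E Y_i'=0$ and $\E|Y_i'|\le\sqrt{q(1+s)}$. By privacy,
\[
\E Y_i\le e^\eps\,\E(Y_i')_+-e^{-\eps}\,\E(Y_i')_-=\sinh(\eps)\,\E|Y_i'|.
\]
Hence $dq-1\le ns\sinh(\eps)\sqrt{q/(1+s)}$. Solving for $\sqrt q$ proves the claim.
\end{proof}

\end{document}
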